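\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\def\R{\mathbb R}\def\Ocal{\mathcal O}\def\Dcal{\mathcal D}
\def\Hn{\mathcal H_n}\def\En{\mathcal E_n}\def\Nn{\mathcal N_n}
\def\data{\{(Y_i,X_i)\}_{i=1}^n}
\def\divy{\operatorname{div}_y}\def\pr{\operatorname{pr}_n}
\def\av{\operatorname{av}}\def\supp{\operatorname{supp}}

\title{\bf Scaled Gaussian Priors with Regular Links in Elliptic PDEs:
Posterior Inconsistency at H\"older Diffusivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}\\
Gaussian priors of Sobolev order $\alpha$, scaled with the sample size and composed with a regular link function, are known to recover an $\alpha$-regular diffusivity in an elliptic partial differential equation (PDE) from noisy observations of the solution. This article examines rougher diffusivities. We work in dimension $d\ge2$ with a smooth positive source, and consider Dirichlet--Laplacian series priors and Mat\'ern priors of integer order $\alpha>1+d/2$, cut off sufficiently near the boundary. For every regular link, we construct a fixed, identifiable diffusivity with H\"older exponent $\alpha/(\alpha+2)$ at which the posterior is inconsistent, although it recovers the PDE solution at an algebraic rate. If the slope of the link stays away from zero at $+\infty$, the example can be chosen so that posterior draws underestimate the truth by any prescribed factor on all but a prescribed small part of the domain. The failure persists when the prior is conditioned to have supremum norm at most $\log n$. For these conditioned priors, and $\alpha>2+d/2$, the exponent is exact: every truth with a larger H\"older exponent that is compatible with the cut-off is recovered at an algebraic $L^2$-rate.

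\section{Introduction}

The identification of a diffusion coefficient is a standard test case for the Bayesian approach to nonlinear inverse problems \cite{S10,N23}. On a bounded smooth domain $\Ocal\subset\R^d$, let $G(f)$ be the solution $u$ of
\begin{equation}\label{Eq:PDE}
\nabla\cdot(f\nabla u)=s\quad\text{on }\Ocal,\qquad u=0\quad\text{on }\partial\Ocal,
\end{equation}
with a known source $s$. The \emph{diffusivity} $f$ is to be estimated from
\begin{equation}\label{Eq:Obs}
Y_i=G(f)(X_i)+\sigma W_i,\qquad i=1,\dots,n,
\end{equation}
where the $X_i$ are uniform on $\Ocal$, the $W_i$ are standard normal, all are independent, and $\sigma>0$ is known. One writes $f=\Phi\circ F$ for a \emph{link function} $\Phi$ and assigns to $F$ a Gaussian prior of Sobolev order $\alpha$, shrunk towards zero as $n$ grows.

Giordano and Nickl \cite{GN20} proved algebraic contraction rates for priors of this kind. Giordano \cite{G23} extended the theory to series priors on the Dirichlet--Laplacian eigenbasis, through a general theorem that asks for a truth $F_0\in H^\alpha$ and for approximations of it that are bounded in the reproducing kernel Hilbert space (RKHS) of the prior. That article is motivated by permeability fields, which can be very irregular, and leaves the choice of $\alpha$ open. We ask how far its regularity hypothesis can be relaxed before consistency itself is lost. The recent adaptive results of Giordano and Szab\'o \cite{GS26} do not answer this, since they require a truth of Sobolev regularity above $1+d/2$ and at least $\alpha-d/2$.

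Existing theory suggests that a prior which is too smooth should only slow down the convergence. This is so for Gaussian priors in mildly ill-posed linear sequence models \cite{KVZ11} and for linear Tikhonov regularisation in Hilbert scales \cite{Nat84}. It remains so for nonlinear operators that satisfy a two-sided estimate in a single negative norm \cite{HM18,HP19}. The lower bounds for Gaussian priors in \cite{C08,AW24} likewise exhibit slow rates. For \eqref{Eq:PDE}, the obstruction of Nickl and Paternain \cite{NP21} concerns efficient estimation of functionals. We know of no earlier example of posterior inconsistency for these priors in this model.

We show that, for $d\ge2$ and any regular link, the posterior is inconsistent at some $f_0\in C^{\gamma_*}$, where
$$
\gamma_*:=\frac{\alpha}{\alpha+2}
$$
(Theorem~\ref{Theo:Main}). After a mild conditioning of the prior, and for $\alpha>2+d/2$, no larger exponent is possible (Theorem~\ref{Theo:Rate}).

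The exponent has a simple explanation. An oscillation of a $C^\gamma$ diffusivity \emph{along} the flow, at frequency $\lambda$, changes $u$ by $\lambda^{-1-\gamma}$ and has $H^\alpha$-norm $\lambda^{\alpha-\gamma}$. An oscillation of order one \emph{across} the flow, at frequency $M$, changes $u$ by only $M^{-2}$ and has $H^\alpha$-norm $M^\alpha$. The second can be hidden behind the first, in both respects, exactly when $\gamma\le\gamma_*$. There is also something to gain by doing so. The data respond to relative oscillations of $f$, whereas the prior charges for absolute ones. It is therefore cheaper to reproduce the roughness of the data in a poorly conducting medium, and to send the flux through thin channels.

Several ingredients have precedents. The reading of \eqref{Eq:PDE} as a transport equation for $f$ goes back to Richter \cite{R81}. Layered media are classical in homogenisation \cite{M02}, and transverse oscillations are a known source of instability; see \cite{LL26} for a recent parabolic instance. The proof of Theorem~\ref{Theo:Rate} uses the commutator of \cite{CET94} and one step of convex integration \cite{Nash54,DLS13}. Its stability identity is a variant of those in \cite{BCDPW17}, \cite[Lemma 24]{NvdGW20} and \cite[Proposition 3.1]{GS26}.

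Section~\ref{Sec:Methods} states the theorems and Section~\ref{Sec:Results} describes the example. The proofs are in the appendices.

\section{Materials and Methods}\label{Sec:Methods}

\subsection{Likelihood, Prior and Posterior}

Throughout, $d\ge2$, $s\in C^\infty(\overline\Ocal)$ is strictly positive, and $\alpha>1+d/2$ is an integer. In particular $\alpha\ge3$ and $\gamma_*\ge3/5$. As in \cite{GN20}, a \emph{regular link} is a smooth bijection $\Phi:\R\to(f_{\min},\infty)$, with $f_{\min}>0$, such that $\Phi(0)=1$, $\Phi'>0$ and every derivative of positive order is bounded. Solutions of \eqref{Eq:PDE} are understood in $H^1_0(\Ocal)$. The weak maximum principle \cite[Chapter 8]{GT01} and the energy estimate give
\begin{equation}\label{Eq:Forward}
\|G(\Phi\circ F)\|_\infty\le C,\qquad
\|G(\Phi\circ F_1)-G(\Phi\circ F_2)\|_{L^2}\le C\|F_1-F_2\|_\infty,
\end{equation}
uniformly over bounded $F,F_1,F_2$.

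Let $w:=G(1)$, which is smooth and negative in $\Ocal$. Fix $0<\tau<\|w\|_\infty$ and set
$$
\Dcal:=\{w<-\tau\}.
$$
This region exhausts $\Ocal$ as $\tau\to0$. Fix a compact set $K$ with $\Dcal\subset K\subset\Ocal$ and a cut-off $\chi\in C_c^\infty(\Ocal)$ equal to one on $K$. Put
$$
N:=n^{1/(2\alpha+2+d)},\qquad \epsilon_n:=N^{-\alpha-1},\qquad\text{so that } n\epsilon_n^2=N^d.
$$
The prior $\Pi_n$ is the law of $F=N^{-d/2}\chi V$, where $V$ is one of the two base processes of \cite{G23}:
\begin{itemize}
\item the series $\sum_{j\le J_n}\mu_j^{-\alpha/2}V_je_j$, where $(\mu_j,e_j)$ are the Dirichlet--Laplacian eigenpairs, the $V_j$ are independent standard normal, and $J_n\simeq N^d$;
\item the Mat\'ern process whose RKHS is $H^\alpha(\Ocal)$.
\end{itemize}
We also consider the \emph{conditioned prior}
$$
\Pi_n^\flat:=\Pi_n(\,\cdot\mid \|F\|_\infty\le\log n).
$$
The conditioning event has prior probability tending to one. For either prior, the posterior has density proportional to $\exp\{-\sum_i[Y_i-G(f)(X_i)]^2/(2\sigma^2)\}$, with $f=\Phi\circ F$. Limits of posterior probabilities are taken in probability, under data generated by a fixed $f_0=\Phi\circ F_0$.

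Let $\Hn$ be the RKHS of $\chi V$. Let $\pr$ be the projection onto the span of $\{e_j:j\le J_n\}$ in the series case, and the identity in the Mat\'ern case. We use the following facts from \cite[Section 2.3]{G23}, in which $C$ does not depend on $n$:
\begin{equation}\label{Eq:RKHS}
\|F\|_{H^\alpha}\le C\|F\|_{\Hn}\quad(F\in\Hn),\qquad
\|\chi\pr F\|_{\Hn}\le C\|F\|_{H^\alpha}\quad(F\in C_c^\infty(\Ocal)).
\end{equation}
Moreover, $\mu_j\simeq j^{2/d}$, and $\|F\|_{H^k}^2\simeq\sum_j\mu_j^k\langle F,e_j\rangle^2$ whenever the series converges, as it does for $F\in C_c^\infty(\Ocal)$.

\subsection{Inconsistency and Convergence Rates}

We write $|A|$ for the volume of a set $A$.

\begin{theorem}\label{Theo:Main}
In the above setting, let $R>1$.
\begin{enumerate}
\item[(i)] For every regular link, there exist $F_0\in C^{\gamma_*}(\Ocal)$, compactly supported in $\Dcal$, and constants $v_0,C_0>0$ such that, as $n\to\infty$,
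\begin{align}
\Pi_n\Big(\|G(f)-G(f_0)\|_{L^2}\le C_0n^{-\frac{1+\gamma_*}{2\alpha+2+d}}\ \Big|\ \data\Big)&\to1,\label{Eq:Pred}\\
\Pi_n\Big(\big|\{x\in\Dcal: f(x)\le f_0(x)/R\}\big|\ge v_0\ \Big|\ \data\Big)&\to1.\label{Eq:Incons}
\end{align}
\item[(ii)] If also $\liminf_{t\to\infty}\Phi'(t)>0$, then any $v_0\in(0,|\Dcal|)$ may be prescribed, with $F_0$ depending on it.
\end{enumerate}
Both statements hold, with the same $F_0$, for $\Pi_n^\flat$. Furthermore, $f_0$ is the only bounded diffusivity with solution $G(f_0)$.
\end{theorem}

By \eqref{Eq:Incons}, the posterior mass of a fixed neighbourhood of $f_0$ tends to zero along the whole sequence of sample sizes. This holds in every $L^p$, and even for convergence in measure. Thus the diffusivity bound of \cite[Theorem 1]{G23} has no extension to $C^{\gamma_*}$ truths, however slow a rate is allowed.

Part (ii) covers, for example, $\Phi(t)=f_{\min}+(1-f_{\min})\log_2(1+e^t)$. It also has a consequence for uncertainty quantification. By Fubini's theorem and Markov's inequality, the points of $\Dcal$ at which the posterior $p$-quantile of $f(x)$ exceeds $f_0(x)/R$ have volume at most $(|\Dcal|-v_0+o_P(1))/(1-p)$. Pointwise medians and quantile-based credible intervals can therefore lie far below the truth on most of the domain.

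\begin{theorem}\label{Theo:Rate}
Assume in addition that $\alpha>2+d/2$. Let $\gamma_*<\gamma<1$ and let $F_0\in C^\gamma(\Ocal)$ be supported in the interior of $K$. Then, for every regular link and every
$$
0<\kappa_0<\frac{\gamma/\gamma_*-1}{2(2\alpha+2+d)},
$$
we have $\Pi_n^\flat\big(\|f-f_0\|_{L^2}>n^{-\kappa_0}\mid\data\big)\to0$.
\end{theorem}

Hence, for $\alpha>2+d/2$, the prior $\Pi_n^\flat$ is consistent at all $C^\gamma$ truths supported in the interior of $K$ if and only if $\gamma>\alpha/(\alpha+2)$.

\section{Results}\label{Sec:Results}

In this section and in Appendices~\ref{App:Main}--\ref{App:Lower}, $\gamma=\gamma_*$. Cases (i) and (ii) refer to Theorem~\ref{Theo:Main}.

\subsection{A Layered Ground Truth}

We first choose a compact interval $I\subset(\min w,-\tau)$, divided into $m$ equal intervals $I_0,\dots,I_{m-1}$. These define \emph{shells} $S_i=w^{-1}(I_i)$, in which we choose compact sets $S_i'$.
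\begin{itemize}
\item In case (i), Sard's theorem allows us to take $I$ free of critical values of $w$. Let $S_i'$ be the preimage of the middle third of $I_i$. By the coarea formula, $c/m\le|S_i'|\le|S_i|\le C/m$ for all $m$.
\item In case (ii), take $m=1$. Since $\Delta w>0$, the set $\{\nabla w=0\}$ is null. Choose a compact $S_0'\subset\Dcal\cap\{\nabla w\ne0\}$ with $|S_0'|>v_0$, and then $I$ containing $w(S_0')$ in its interior.
\end{itemize}
In both cases $|\nabla w|>c_0>0$ on the $S_i'$, with $c_0$ independent of $m$. Let $\xi_i$ be smooth, with values in $[0,1]$, supported in the interior of $I_i$ and equal to one near $w(S_i')$.

The remaining parameters are $q\ge2$, $\Lambda\ge2$, $0<\phi\le1/10$, $\Gamma\ge1$ and an integer $j_0$. Take a smooth $g:\R\to[1,\Lambda]$ equal to $\Lambda$ near $I$ and to $1$ near $[-\tau,\infty)$. With $[j]$ the residue of $j$ modulo $m$, define
$$
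d_j(t):=-\Gamma q^{-j(2+\gamma)}\xi_{[j]}(t)\cos(q^jt),\qquad b_j:=d_j',\qquad j\ge j_0.
$$
All sums of these functions run over $j\ge j_0$. The index $j_0$ is always chosen last, and so large that
\begin{equation}\label{Eq:Waves}
\|d_j^{(k)}\|_\infty\le2\Gamma q^{j(k-2-\gamma)}\quad(0\le k\le\alpha+2),\qquad
\sum_j\|b_j'\|_\infty\le\phi.
\end{equation}
Set
\begin{equation}\label{Eq:Truth}
U(t):=\int_0^t\frac{dt'}{g(t')}+\frac1\Lambda\sum_jb_j(t),\qquad
f_0:=\frac1{U'(w)},\qquad u_0:=U(w).
\end{equation}
Since $f_0\nabla u_0=\nabla w$, we have $G(f_0)=u_0$. By \eqref{Eq:Waves}, $U'\in C^\gamma$, $f_0\ge1$, and $f_0\ge\Lambda/2$ on the shells. Thus $F_0=\Phi^{-1}\circ f_0$ lies in $C^\gamma$ and is compactly supported in $\Dcal$.

To see that $f_0$ is identifiable, let $f$ be bounded with $G(f)=u_0$. Then $\eta=f/f_0-1$ solves $\nabla w\cdot\nabla\eta=-s\eta$ weakly. The smooth flow of $-\nabla w$ stays in $\Ocal$ for all positive times, and $|\eta|$ grows along it at exponential rate at least $\min s$. As $\eta$ is bounded, it vanishes almost everywhere.

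\subsection{Two Deterministic Estimates}

For large $n$, define the integer $\nu$ by $q^\nu\le N\Lambda^{-2/(\alpha+1)}<q^{\nu+1}$, and put
$$
\lambda:=q^\nu,\qquad a:=\Gamma\lambda^{-\gamma},\qquad M:=\lambda^{(1+\gamma)/2}.
$$
Because $\gamma=\alpha/(\alpha+2)$,
\begin{equation}\label{Eq:Critical}
a/\lambda=\Gamma M^{-2},\qquad a\lambda^\alpha=\Gamma M^\alpha.
\end{equation}
Also $M=o(\lambda)$, $1/\lambda=o(a)$ and $a^2=o(1/\lambda)$. The $\nu$th wave contributes to $u_0$ in $L^2$, and to $f_0$ in $H^\alpha$, amounts of order
$$
\En:=\frac{a}{\Lambda\lambda\sqrt m},\qquad \Nn:=\frac{\Lambda a\lambda^\alpha}{\sqrt m},
$$
respectively. The choice of $\nu$ balances them:
\begin{equation}\label{Eq:Balance}
\Nn\le\En/\epsilon_n\le q^{\alpha+1}\Nn.
\end{equation}

Below, $C$ and $c$ may depend on the model, the prior, $I$, $c_0$ and, once it is fixed, $q$. They do not depend on the other parameters. The symbols $O$ and $o$ refer to $n\to\infty$ with all parameters fixed.

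The first estimate says that channels improve on both $\En$ and $\Nn$ by any given factor.

\begin{proposition}\label{Prop:Channels}
Let $q\ge2$, $\kappa>0$ and $\Lambda_0\ge2$. One can choose $\Lambda\ge\Lambda_0$, $\phi$, $m$, $\Gamma$ and $j_0$, with $m=1$ in case (ii), so that for all large $n$ there is $F_n\in\Hn$ with
$$
\|G(\Phi\circ F_n)-u_0\|_{L^2}\le\kappa\En,\qquad
\|F_n\|_{\Hn}\le\kappa\Nn,\qquad \|F_n\|_\infty=O(1).
$$
\end{proposition}

The second says that every diffusivity achieving such an improvement is mostly small.

\begin{proposition}\label{Prop:Lower}
There exist $q\ge2$ and $C$ such that the following holds for every choice of the other parameters, every $\kappa>0$ and every $R\in[1,\Lambda]$. Uniformly over $f=\Phi\circ(F'+F'')$ with
$$
\|G(f)-u_0\|_{L^2}\le\kappa\En,\qquad\|F'\|_{H^\alpha}\le\kappa\Nn,\qquad\|F''\|_\infty\le N^{-2},
$$
we have $\big|\{x\in S'_{[\nu]}:f(x)>\Lambda/R\}\big|\le CR^2\kappa^2/m+o(1)$.
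\end{proposition}

\section{Discussion}

For scaled Gaussian priors with regular links, choosing $\alpha$ too large can change what the posterior converges to, or prevent it from converging. A good fit to the observations does not reveal this, by \eqref{Eq:Pred}. Since $\gamma_*\to1$ as $\alpha\to\infty$, every H\"older class $C^\gamma$ with $\gamma<1$ is affected once the prior is smooth enough. Conversely, Theorem~\ref{Theo:Rate} shows that the truth \eqref{Eq:Truth} is recovered by the conditioned prior of any integer order $\alpha'$ with $2+d/2<\alpha'<\alpha$.

The results have some limits. The example has high contrast, and we have not quantified the sample size at which the effect appears. It does not cover the exponential link, which is not regular and for which $\Phi/\Phi'$ is constant, so that the gain described in the Introduction disappears. Theorem~\ref{Theo:Main} concerns posterior draws and quantiles, and does not determine the limit of the posterior mean. Finally, Theorem~\ref{Theo:Rate} is proved only for $\Pi_n^\flat$, and its rate is not claimed to be optimal. Whether the conditioning can be removed there remains open.

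\appendix

\section{Proof of Theorem \ref{Theo:Main}}\label{App:Main}

\paragraph{Step I: localisation of the posterior.}
The following lemma follows the scheme of \cite{GN20,G23}, but allows approximations of growing RKHS norm.

\begin{lemma}\label{Lem:Local}
Let $F_0$ be bounded and let $\rho_n\simeq N^{\alpha-\beta}$ for some $\beta\in(0,1)$. Suppose that $F_n\in\Hn$ satisfy, for large $n$,
$$
\|G(\Phi\circ F_n)-G(f_0)\|_{L^2}\le\rho_n\epsilon_n,\qquad\|F_n\|_{\Hn}\le\rho_n,\qquad\|F_n\|_\infty=O(1).
$$
Then, under both $\Pi_n$ and $\Pi_n^\flat$, with posterior probability tending to one,
$$
\|G(f)-G(f_0)\|_{L^2}\le C\rho_n\epsilon_n,\qquad
F=F'+F'',\quad\|F'\|_{H^\alpha}\le C\rho_n,\quad\|F''\|_\infty\le N^{-2}.
$$
If $\alpha>2+d/2$, one may also require $\|F''\|_{H^2}\le C$. The constant $C$ does not depend on $F_0$ or $(\rho_n)$.
\end{lemma}

\begin{proof}
We use the general contraction theorem \cite[Theorem 2.1]{GGV00}; see \cite[Theorem 13 and Lemmas 22--23]{GN20} for the present model. It provides a constant $C_1$, depending only on $\sigma$, $|\Ocal|$ and the uniform bound in \eqref{Eq:Forward}, with the following property. Let $t_n\to0$ and $nt_n^2\to\infty$, and suppose that
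\begin{enumerate}
\item[(a)] the set $\{\|G(f)-G(f_0)\|_{L^2}\le t_n\}$ has prior mass at least $e^{-nt_n^2}$;
\item[(b)] the complement of a set $\mathcal A_n$ has prior mass at most $e^{-C_1nt_n^2}$;
\item[(c)] $\{G(\Phi\circ F):F\in\mathcal A_n\}$ is covered by $e^{nt_n^2}$ balls of $L^2$-radius $t_n$.
\end{enumerate}
Then the posterior mass of $\{F\in\mathcal A_n:\|G(f)-G(f_0)\|_{L^2}\le C_1t_n\}$ tends to one.

Take $t_n=2\rho_n\epsilon_n$, so that $nt_n^2=4N^d\rho_n^2$ and $N^{-2}=o(t_n)$. Let $\mathcal B=\{\|F\|_\infty\le N^{-2}\}$. By \eqref{Eq:RKHS}, the covariance of $\chi V$ is dominated by that of a fixed multiple $V^*$ of the Mat\'ern process. The latter satisfies $-\log P(\|V^*\|_\infty\le\eta)\le C\eta^{-2d/(2\alpha-d)}$ for small $\eta$ \cite[Lemma 3]{VZ11}. Since $d\ge2$ and $2\alpha-d>2$, Anderson's inequality gives
$$
\Pi_n(\mathcal B)\ge P(\|V^*\|_\infty\le N^{-1})\ge e^{-CN^d}.
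$$
If $\alpha>2+d/2$, then $V^*\in H^2$ almost surely, and $\Pi_n(\|F\|_{H^2}>C')\le e^{-cC'^2N^d}$ for large $C'$. We may then intersect $\mathcal B$ with $\{\|F\|_{H^2}\le C'\}$ and keep a lower bound of the same form.

By the Cameron--Martin inequality for symmetric sets \cite[Corollary 2.6.18]{GN16},
$$
\Pi_n(F_n+\mathcal B)\ge e^{-N^d\rho_n^2/2}\,\Pi_n(\mathcal B)\ge e^{-nt_n^2},
$$
which with \eqref{Eq:Forward} gives (a). Let $\mathcal A_n=\{\|F'\|_{\Hn}\le C_2\rho_n\}+\mathcal B$. Borell's isoperimetric inequality bounds $\Pi_n(\mathcal A_n^c)$ by $\exp\{-N^d(C_2\rho_n-C)^2/2\}$, which gives (b) for $C_2$ large in terms of $C_1$. By \eqref{Eq:Forward} and the entropy bound for Sobolev balls in supremum norm, the logarithm of the covering number in (c) is $O(\epsilon_n^{-d/\alpha})=O(N^{d+2})=o(nt_n^2)$.

Finally, $F_n+\mathcal B\subset\{\|F\|_\infty\le\log n\}$ for large $n$, and this event has prior probability tending to one. The same verification therefore applies to $\Pi_n^\flat$.
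\end{proof}

\paragraph{Step II: conclusion.}
Fix $q$ as in Proposition~\ref{Prop:Lower}. For $\kappa>0$ to be chosen, apply Proposition~\ref{Prop:Channels} with $\Lambda_0=2R$. By \eqref{Eq:Balance}, Lemma~\ref{Lem:Local} applies with $\rho_n=\kappa\En/\epsilon_n\simeq N^{\alpha-\gamma}$. This proves \eqref{Eq:Pred}. It also shows that, with posterior probability tending to one, the hypotheses of Proposition~\ref{Prop:Lower} hold with $C\kappa$ in place of $\kappa$.

Apply that proposition with $2R$ in place of $R$. Since $f_0\ge\Lambda/2$ on the shells,
$$
\big|\{x\in\Dcal:f(x)\le f_0(x)/R\}\big|\ge|S'_{[\nu]}|-CR^2\kappa^2/m-o(1),
$$
where $C$ is independent of $\kappa$ and of the parameters chosen after it. In case (i), $|S'_{[\nu]}|\ge c/m$, so a small $\kappa$ gives \eqref{Eq:Incons} with $v_0=c/(2m)$. In case (ii), choose $\kappa$ so that $CR^2\kappa^2<|S_0'|-v_0$. Identifiability was shown after \eqref{Eq:Truth}. \qed

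\section{Proof of Proposition \ref{Prop:Channels}}\label{App:Channels}

We use two more integer parameters $L,L'\ge1$. The symbols $O_*$ and $C_*$ denote bounds, valid for large $n$, whose constants may depend on all parameters except $\Gamma$ and $j_0$. Split $U$ as $A+\Lambda^{-1}(B+\sum_{j>\nu+L}b_j)$, where
$$
A(t):=\int_0^t\frac{dt'}{g(t')}+\frac1\Lambda\sum_{j<\nu-L'}b_j(t),\qquad
B_1:=\sum_{j=\nu-L'}^{\nu+L}d_j,\qquad B:=B_1'.
$$
Then $B_1^{(k)}=O(a\lambda^{k-2})$ for $k\ge0$, and $A^{(k+1)}=O(a\lambda^k)$ for $k\ge1$. Near $I$ we have $|\Lambda A'-1|\le\phi$. Call $S_i$ \emph{active} if $i=[j]$ for some $j\in[\nu-L',\nu+L]$.

\paragraph{Step I: coordinates and profiles.}
Near a point where $\nabla w\ne0$ there are smooth coordinates $(t,y)\in\R\times\R^{d-1}$ with $t=w$ and $y$ constant along the gradient flow of $w$. If $\varrho$ is the volume density in these coordinates, then
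\begin{equation}\label{Eq:Coord}
\varrho\,\nabla\cdot(f\nabla u)=\partial_t(fp\,\partial_tu)+\divy(fP\nabla_yu),\qquad\varrho s=\partial_tp,
\end{equation}
with $p>0$ and $P$ positive definite, both smooth. The second identity is the first one for $f=1$ and $u=w$.

In the interior of each shell choose, once and for all, finitely many disjoint charts and smooth functions $\zeta,\zeta_1$ with values in $[0,1]$, compactly supported in their union. We require $\zeta=1$ on $\supp\zeta_1$ and $|S_i\setminus\{\zeta_1=1\}|\le\phi/m$. On inactive shells, replace $\zeta$ and $\zeta_1$ by zero.

Choose smooth $1$-periodic functions $\pi$ and $\psi_0$ as follows. The function $\pi$ is even, has mean zero, and satisfies $2/\Lambda\le1+\pi\le C/\phi$. The function $\psi_0$ has values in $[0,1]$ and equals one on an interval of length $1-\phi$. Finally, $1+\pi=2/\Lambda$ on $\supp\psi_0$. Thus $1+\pi$ is a small constant plus a narrow bump, which will be the channel. Let $\pi_1$ be the odd periodic primitive of $\pi$.

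\paragraph{Step II: an approximate solution.}
In each chart, with $\pi,\pi_1,\psi_0$ evaluated at $My_1$ unless indicated otherwise, put
$$
\psi:=\zeta_1\psi_0,\qquad Z_1:=M^{-1}p\zeta\pi_1\mathbf e_1,\qquad
r:=1+p^{-1}\divy Z_1=1+\zeta\pi+O_*(M^{-1}),
$$
$$
v:=-\frac{\partial_t(p\zeta)}{M^2P_{11}}\int_0^{My_1}\frac{\pi_1(\theta)}{1+\zeta\pi(\theta)}\,d\theta.
$$
The integrand is odd and periodic in $\theta$, so its primitive is periodic and $v=O_*(M^{-2})$. Differentiating $\psi,Z_1,r$ or $v$ costs a factor $M$ in $y$, and no such factor in $t$. Direct computation gives
\begin{equation}\label{Eq:First}
rP\nabla_yv+\partial_tZ_1=M^{-1}\pi_1\mathbf c+O_*(M^{-2}),\qquad
\mathbf c:=\partial_t(p\zeta)\Big(\mathbf e_1-\frac{P\mathbf e_1}{P_{11}}\Big).
\end{equation}

We now insert the waves $B=B(t)$ outside the channels, and correct the flux accordingly:
$$
z:=t+v+\psi B,\qquad
Z_2:=-rP\big[(B_1-\tfrac12\psi B^2)\nabla_y\psi-\psi B\nabla_yv\big],\qquad
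\bar f:=\frac{r+p^{-1}\divy Z_2}{\partial_tz}.
$$
Outside the charts, $z=w$ and $\bar f=1$. By \eqref{Eq:Critical}, $B=O(M^{-2})$ and $B_1=O(M^{-2}\lambda^{-1})$. Hence
$$
\nabla_yz=O(M^{-1}),\qquad\divy Z_2=O(\lambda^{-1}),\qquad\partial_tz=1+\psi B'+O(M^{-2}).
$$
Since $B'^2=O(a^2)=o(\lambda^{-1})$, it follows that $\bar f=r(1-\psi B')+O(\lambda^{-1})$. In $\partial_tZ_2$, the terms in which the derivative misses $B_1$ and $B$ are $o(M^{-2})$. Therefore
\begin{align*}
\partial_tZ_2&=-rP\big[(B-\psi BB')\nabla_y\psi-\psi B'\nabla_yv\big]+o(M^{-2}),\\
\bar fP\nabla_yz&=r(1-\psi B')P(\nabla_yv+B\nabla_y\psi)+o(M^{-2})
=rP\nabla_yv-\partial_tZ_2+o(M^{-2}).
\end{align*}
By definition, $\bar fp\,\partial_tz=p+\divy(Z_1+Z_2)$. So \eqref{Eq:Coord} and \eqref{Eq:First} give
$$
\varrho\,[\nabla\cdot(\bar f\nabla z)-s]
=\divy\big[\partial_tZ_1+\partial_tZ_2+\bar fP\nabla_yz\big]
=\divy\big[M^{-1}\pi_1\mathbf c+O_*(M^{-2})\big].
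$$
The first component of $\mathbf c$ is zero, so the leading term equals $M^{-1}\pi_1\divy\mathbf c$. As $\pi_1$ has mean zero, one integration by parts in $y_1$ bounds this term by $O_*(M^{-2})$ in $H^{-1}$.

Finally, put
$$
\tilde u:=A(z),\qquad\tilde f:=\bar f/A'(z),\qquad\tilde F:=\Phi^{-1}\circ\tilde f.
$$
Since $\bar f=1+\zeta\pi+o(1)$ and $\int\bar f\le C$, for large $n$ we have
\begin{equation}\label{Eq:Sizes}
\begin{gathered}
1\le\tilde f\le C\Lambda/\phi,\qquad\|\tilde f\|_{L^2}\le C\Lambda\phi^{-1/2},\\
\tilde f\le3\ \text{ on }\supp\psi,\qquad\tilde f\le2\Lambda\ \text{ on inactive shells}.
\end{gathered}
\end{equation}
Thus $\tilde F$ is smooth, uniformly bounded and supported in $\Dcal$. We have $\tilde f\nabla\tilde u=\bar f\nabla z$ and $\tilde u\in H^1_0$, so the energy estimate gives $\|G(\tilde f)-\tilde u\|_{L^2}=O_*(M^{-2})$.

\paragraph{Step III: the prediction error.}
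By the mean value theorem and $|\Lambda A'-1|\le\phi$,
$$
\Lambda|\tilde u-u_0|\le2|v|+(1-\psi+\phi)|B(w)|+\sum_{j>\nu+L}|b_j(w)|.
$$
Each $b_j(w)$ is bounded by $2(a/\lambda)q^{(\nu-j)(1+\gamma)}$ and is supported in a shell of volume at most $C/m$. In an active shell, $\{\psi\ne1\}$ has volume at most $C\phi/m$ for large $n$. Using \eqref{Eq:Critical}, we obtain
\begin{equation}\label{Eq:Misfit}
\|G(\tilde f)-u_0\|_{L^2}\le\Big(C\sqrt\phi\,q^{L'(1+\gamma)}+Cq^{-L}+C_*/\Gamma\Big)\En.
\end{equation}

\paragraph{Step IV: the Sobolev norm.}
Write $\tilde f=(r+\Theta_1)/((1+\Theta_2)\Theta_3)$, where $\Theta_1=p^{-1}\divy Z_2$, $\Theta_2=\partial_tz-1$ and $\Theta_3=A'(z)$. Since $\nabla^k(z-w)=O(a\lambda^{k-1})$ for $k\ge0$, we have, for $k\ge1$,
\begin{align*}
\nabla^kr&=O_*(M^k),&\nabla^k\Theta_2&=\psi B^{(k+1)}(w)(\nabla w)^{\otimes k}+o(a\lambda^k),\\
\nabla^k\Theta_1&=o(a\lambda^k),&\nabla^k\Theta_3&=A^{(k+1)}(w)(\nabla w)^{\otimes k}+o(a\lambda^k).
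\end{align*}
Expand $\nabla^\alpha\tilde F$ by the chain rule. For large $n$, the arguments $(r,\Theta_1,\Theta_2,\Theta_3)$ stay in a compact set independent of $\Gamma$ and $j_0$. The terms containing only derivatives of $r$ are therefore $O_*(M^\alpha)$. Any other term with at least two differentiated factors is $O(a\lambda^{\alpha-1}M+a^2\lambda^\alpha)=o(M^\alpha)$. With $\omega(f):=f/\Phi'(\Phi^{-1}(f))$, the remaining terms give
$$
|\nabla^\alpha\tilde F|\le C\omega(\tilde f)\Big(\psi|B^{(\alpha+1)}(w)|+\sum_{j<\nu-L'}|b_j^{(\alpha+1)}(w)|\Big)+O_*(M^\alpha).
$$
Here $|b_j^{(\alpha+1)}|\le2a\lambda^\alpha q^{(j-\nu)(\alpha-\gamma)}$. The essential point is that $\omega(\tilde f)\le C$ on $\supp\psi$, independently of $\Lambda$. Since $\tilde F$ has compact support, we conclude that
\begin{equation}\label{Eq:Norm}
\|\tilde F\|_{H^\alpha}\le\Big(Cq^{\alpha L}/\Lambda+CT+C_*/\Gamma\Big)\Nn,
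\end{equation}
where $T$ accounts for the sum over $j<\nu-L'$ and is given as follows.

In case (i), take $m>L$ and let $\Omega(x)=\max_{[1,x]}\omega$. An index $j<\nu-L'$ whose shell is active satisfies $j\le\nu+L-m$. By \eqref{Eq:Sizes} we may take
$$
T=\Omega(2\Lambda)\,q^{-L'}+\Omega(C\Lambda/\phi)\,q^{L-m}.
$$
In case (ii), $\omega(f)\le Cf$ for $f\ge1$, and the $L^2$-bound in \eqref{Eq:Sizes} allows
$$
T=\phi^{-1/2}q^{-L'(\alpha-\gamma)}.
$$

\paragraph{Step V: spectral truncation.}
Put $F_n:=\chi\pr\tilde F$. By \eqref{Eq:RKHS}, $\|F_n\|_{\Hn}\le C\|\tilde F\|_{H^\alpha}$. We claim that
\begin{equation}\label{Eq:Trunc}
\|F_n-\tilde F\|_\infty=O(\lambda^{-2})=o(\En),
\end{equation}
provided $\Lambda$ is large enough in terms of $q$ and $L$. In the Mat\'ern case $F_n=\tilde F$, so consider the series prior.

Let $\mathcal S$ be the class of sequences of functions $c$ with $\nabla^kc=O(M^k)$ for every $k\ge0$. Let $\mathcal T_l$ consist of sums of $O((\log\lambda)^l)$ terms $c\,e^{i\eta w}$, with $c$ uniformly in $\mathcal S$ and $|\eta|\le lq^L\lambda$. Then $\mathcal T_l\mathcal T_{l'}\subset\mathcal T_{l+l'}$. From their formulas, $r\in\mathcal S$, while $\Theta_1,\Theta_2$ lie in $\mathcal T_2$ and are $O(a)$. Moreover, for any $k_0$,
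$$
\Theta_3=A'(w)+\sum_{1\le k<k_0}\frac{\lambda^{-k}A^{(k+1)}(w)}{k!}\,[\lambda(z-w)]^k+O(a^{k_0}),
$$
and the $k$th summand lies in $\mathcal T_{k+1}$ and is $O(a)$. The function $A'(w)$ is an element of $\mathcal S$, containing the waves with $q^j\le M$, plus an element of $\mathcal T_1$ of size $O(M^{-\gamma})$. All these small terms are $O(\lambda^{-1/3})$. Taylor expansion of $\tilde F$ in them shows that, for each $b>0$, there is $l$ depending only on $b$ such that
$$
\tilde F\in\mathcal T_l+O(\lambda^{-b})\quad\text{uniformly on }\Ocal.
$$
As $\tilde F=\chi\tilde F$, the amplitudes $c$ may be taken compactly supported.

For $j>J_n$ we have $\mu_j\ge cN^2\ge c\Lambda^{4/(\alpha+1)}\lambda^2$. If $\Lambda$ is large in terms of $l,q,L$, then $\eta^2|\nabla w|^2\le\mu_j/2$ for all frequencies $\eta$ that occur. Put $c'=c/(\mu_j-\eta^2|\nabla w|^2)$. Since $(\Delta+\mu_j)(c'e^{i\eta w})$ is orthogonal to $e_j$,
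$$
\langle c\,e^{i\eta w},e_j\rangle
=-\big\langle(2i\eta\nabla w\cdot\nabla c'+i\eta c'\Delta w+\Delta c')e^{i\eta w},e_j\big\rangle.
$$
The new amplitude lies in $M\mu_j^{-1/2}\mathcal S$, uniformly in $j$. By iteration, the coefficient is $O((M\mu_j^{-1/2})^k)$ for every $k$. Since $M/N$ decays algebraically, summation by Weyl's law gives $\|\tilde F-\pr\tilde F\|_{L^2}=O(\lambda^{-b})$. Also $\|\tilde F-\pr\tilde F\|_{H^\alpha}=O(\lambda^\alpha)$. The inequality $\|\cdot\|_\infty\le C\|\cdot\|_{L^2}^{1-d/(2\alpha)}\|\cdot\|_{H^\alpha}^{d/(2\alpha)}$ now yields \eqref{Eq:Trunc}, with $b$ depending only on $\alpha$ and $d$.

\paragraph{Step VI: choice of the parameters.}
By \eqref{Eq:Forward} and \eqref{Eq:Trunc}, it remains to make the brackets in \eqref{Eq:Misfit} and \eqref{Eq:Norm} as small as we wish. First choose $L$ so that $q^{-L}$ is small. Then choose $\Lambda\ge\Lambda_0$ so that $q^{\alpha L}/\Lambda$ is small and Step V applies.

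In case (i), choose $L'$ to make the first term of $T$ small, then $\phi$ to make $\sqrt\phi\,q^{L'(1+\gamma)}$ small, and then $m$ to make the second term of $T$ small. In case (ii), put $\phi=q^{-(\alpha+1)L'}$. Then
$$
\sqrt\phi\,q^{L'(1+\gamma)}=T=q^{-L'((\alpha-1)/2-\gamma)},
$$
which is small for large $L'$, because $\gamma<1\le(\alpha-1)/2$.

The constant $C_*$ is now fixed. Choose $\Gamma$ large, and finally $j_0$ according to \eqref{Eq:Waves}. \qed

\section{Proof of Proposition \ref{Prop:Lower}}\label{App:Lower}

Tile $\R^d$ by \emph{small} cubes of side $1/\lambda$, grouped into \emph{large} cubes of side $\lfloor\lambda/M\rfloor/\lambda\simeq1/M$. We only consider cubes that meet $S'_{[\nu]}$. Write $F=F'+F''$ and $u=G(f)$, and let $\av_Q$ denote the average over $Q$. For a small cube with centre $x_0$, put
$$
\hat u(x):=\Lambda\lambda\,u(x_0+x/\lambda),\qquad x\in Q_1:=[-\tfrac12,\tfrac12]^d,
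$$
and define $\hat u_0$ likewise.

\paragraph{Step I: the truth on a small cube.}
Let $\mathbf k=\nabla w(x_0)$, so that $c_0\le|\mathbf k|\le\|\nabla w\|_\infty$ for large $n$. In \eqref{Eq:Truth}, linearise $w$ and the waves with $j<\nu$, and bound the waves with $j>\nu$ by \eqref{Eq:Waves}. This gives an affine function $\ell$, with $|\mathbf k|/2\le|\nabla\ell|\le2|\mathbf k|$, and a phase $\theta$ such that
\begin{equation}\label{Eq:LocalTruth}
|\hat u_0-\ell-a\sin(\mathbf k\cdot x+\theta)|\le Cq^{\gamma-1}a+O(1/\lambda)\quad\text{on }Q_1,
\end{equation}
with $C$ independent of $q$.

The Laplacian of $\sin(\mathbf k\cdot x+\theta)$ is not a polynomial on $\frac12Q_1$. Hence there is a smooth $\varphi$, supported in $\frac12Q_1$ and orthogonal to all polynomials of degree at most $\alpha$, with $\int\sin(\mathbf k\cdot x+\theta)\Delta\varphi\ge1$. By compactness in $(\mathbf k,\theta)$, we may take $\|\varphi\|_{C^2}\le C$. Now fix $q$ so large that \eqref{Eq:LocalTruth} implies, for large $n$,
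\begin{equation}\label{Eq:Test}
\int\hat u_0\,\Delta\varphi\ge a/2.
\end{equation}

\paragraph{Step II: a local obstruction.}
We claim that there is $c_1>0$ such that, for large $n$, no small cube has both of the following properties:
\begin{enumerate}
\item[(A)] $\|\hat u-\hat u_0\|_{L^2(Q_1)}\le c_1a$;
\item[(B)] $f(x_0+\cdot/\lambda)=f_Q\,(P+e)$ on $Q_1$, where $f_Q\ge1$ is a constant, $\|e\|_\infty\le c_1a$, and $P$ is a polynomial of degree at most $\alpha$ with $\|P-1\|_{C^1(Q_1)}=o(1)$.
\end{enumerate}
Suppose that both hold. Then $\nabla\cdot((P+e)\nabla\hat u)=O(1/\lambda)=o(a)$ and $\|\hat u-\ell\|_{L^2(Q_1)}=O(a)$. Caccioppoli's inequality gives $\|\nabla\hat u\|_{L^2(Q_1/2)}\le C$. Testing the equation with $\varphi$, we find
$$
\int(\hat u-\ell)\,\nabla\cdot(P\nabla\varphi)
=\int P\,\nabla\ell\cdot\nabla\varphi+\int e\,\nabla\hat u\cdot\nabla\varphi+o(a).
$$
The first integral on the right vanishes, since $\nabla\ell\cdot\nabla P$ is a polynomial. The second is at most $Cc_1a$. By (A) and \eqref{Eq:Test}, the left side is at least $a/2-Cc_1a-o(a)$. This is a contradiction for small $c_1$.

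\paragraph{Step III: counting cubes.}
Let $c_2>0$ be a small constant. Discard the small cubes on which (A) fails, and those on which
\begin{equation}\label{Eq:Good}
\lambda^{-\alpha}\big(\av_Q|\nabla^\alpha F'|^2\big)^{1/2}\le c_2a\Lambda/R
\end{equation}
fails. By the hypotheses and Markov's inequality, their total volume is at most $CR^2\kappa^2/m$. It suffices to show that $f\le\Lambda/R$ on the remaining cubes, except for a total volume $o(1)$. Some care is needed because $F$ is not assumed to be bounded uniformly in $n$.

Let $H=\log\lambda$. Since $\|F'\|_{H^\alpha}=O(M^\alpha)$, the large cubes on which $\av|\nabla^\alpha F'|^2>HM^{2\alpha}$ have total volume $O(1/H)$, and we discard them too. On any other large cube, the Poincar\'e and Sobolev inequalities give a polynomial $P_0$ of degree less than $\alpha$ with $|F'-P_0|\le C\sqrt H$. There are two cases, with the supremum taken over the large cube.

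\emph{Case 1: $\sup|P_0|>H$.} The relative volume of $\{|P_0|\le\eta\sup|P_0|\}$ tends to zero as $\eta\to0$. This holds uniformly in $P_0$, by compactness of the unit sphere in the space of such polynomials. The oscillation of $P_0$ on a small cube is $O(M/\lambda)\sup|P_0|$. So, on all but a fraction $o(1)$ of the small cubes, either $F\le-H^{3/4}$ throughout or $F\ge H^{3/4}$ throughout.

On cubes of the first kind, $f<1\le\Lambda/R$. On cubes of the second kind, (A), \eqref{Eq:LocalTruth} and Poincar\'e's inequality give $\av_Q|\nabla u|^2\ge c\Lambda^{-2}$. Since $\int f|\nabla u|^2=-\int su\le C$, these cubes have total volume at most $C\Lambda^2/\Phi(H^{3/4})=o(1)$.

\emph{Case 2: $\sup|P_0|\le H$.} Interpolation on the large cube gives $\av|\nabla^kF'|^2\le CH^2M^{2k}$ for $k\le\alpha$. Hence all but a fraction $O(H^{-2})$ of its small cubes satisfy $\av_Q|\nabla^kF'|^2\le H^4M^{2k}$ for all $k\le\alpha$.

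On such a cube, let $P_Q$ be the polynomial of degree less than $\alpha$ whose derivatives of order less than $\alpha$ have the same averages on $Q_1$ as those of $F'(x_0+\cdot/\lambda)$. Its coefficients of degree $k\ge1$ are $O(H^2(M/\lambda)^k)$. By \eqref{Eq:Good}, the Poincar\'e and Sobolev inequalities, and the Lipschitz property of $\Phi$,
$$
|f(x_0+\cdot/\lambda)-\Phi\circ P_Q|\le Cc_2a\Lambda/R+o(a).
$$
As $\Phi$ has bounded derivatives, $\nabla^k(\Phi\circ P_Q)=O(H^{2k}(M/\lambda)^k)$ for $k\ge1$. By \eqref{Eq:Critical}, $(M/\lambda)^\alpha=a/\Gamma$. Thus $\Phi\circ P_Q$ differs by $o(a)$ from its Taylor polynomial of degree $\alpha$, whose non-constant coefficients are $o(1)$.

If $f$ took a value $f_Q>\Lambda/R$ on the cube, then (B) would hold, provided that $Cc_2<c_1$. Step II excludes this. All the estimates are uniform over the cubes and over $f$. \qed

\section{Proof of Theorem \ref{Theo:Rate}}\label{App:Rate}

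Now $\alpha\ge4$, so $\gamma>\gamma_*\ge2/3$. The notation of Section~\ref{Sec:Results} is no longer in force. We write $u_0=G(f_0)$, fix a small $\kappa>0$, and allow constants to depend on $f_0$ and $\kappa$. For $h\to0$, put $\lambda=h^{-1-\kappa}$ and $\gamma'=\gamma/(1+\kappa)\ge\gamma-\kappa$.

Steps I--III construct a smooth $f^h$, equal to one outside $K$, such that
\begin{equation}\label{Eq:Approx}
\begin{gathered}
\|f^h-f_0\|_\infty=O(h^\gamma),\qquad\nabla^kf^h=O(h^\gamma\lambda^k)\quad(k\ge1),\\
\|G(f^h)-u_0\|_{L^2}=O(h^{1+\gamma-\kappa}).
\end{gathered}
\end{equation}
Mollification alone leaves a flux defect of order $h^{2\gamma}$, which is too large. We cancel it by adding oscillations.

\paragraph{Step I: the defect of mollification.}
By Schauder theory, $u_0\in C^{1,\gamma}$, and $u_0$ is smooth away from $\supp F_0$. Let $\rho_h$ be an even mollifier at scale $h$, and let $f_h=f_0*\rho_h$, extending $f_0$ by one. Using a fixed cut-off, define $u_h$ to be $u_0*\rho_h$ near $K$ and $u_0$ near $\partial\Ocal$. Then $u_h-u_0=O(h^{1+\gamma})$, and $E:=\nabla u_h$ satisfies
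$$
\nabla\cdot(f_hE+\mathcal R)=s+O(h^2),\qquad
\mathcal R:=(f_0\nabla u_0)*\rho_h-f_h\,(\nabla u_0*\rho_h).
$$
The field $\mathcal R$ is supported within distance $h$ of $\supp F_0$.

Fix $x\in K$ and let $\Psi(r)$ be the root mean square oscillation of $\nabla u_0$ on the ball $B_r(x)$. We have $f_0(x)\Delta u_0=s-\nabla\cdot((f_0-f_0(x))\nabla u_0)$. Since $2\gamma>1$, the field under the divergence is $O(r^\gamma|\nabla u_0(x)|+r)$ on $B_r(x)$. Comparison with the harmonic function having the same boundary values gives
$$
\Psi(\theta r)\le C\theta\,\Psi(r)+C_\theta\big(r^\gamma|\nabla u_0(x)|+r\big),\qquad0<\theta<1.
$$
Iterating with a small fixed $\theta$ yields $\Psi(r)\lesssim r^\gamma|\nabla u_0(x)|+r^{1-\kappa}$. As $\mathcal R(x)$ is a covariance, $|\mathcal R(x)|\lesssim h^\gamma\Psi(h)$. Consequently,
$$
\mathcal R=h^{2\gamma}Tf_0\nabla u_0+O(h^{1+\gamma-\kappa}),
$$
for a uniformly bounded measurable field $T$ of symmetric matrices that vanishes where $\mathcal R$ does. Here we used that $(\mathbf v\mathbf p^\top+\mathbf p\mathbf v^\top-(\mathbf v\cdot\mathbf p)\mathrm{Id})/|\mathbf p|^2$ maps $\mathbf p$ to $\mathbf v$. Let $\bar T=T*\rho_{h^\gamma}$.

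\paragraph{Step II: adding oscillations.}
Let $\mathbf k_i$ run over the unit vectors $\mathbf e_j$ and $(\mathbf e_j\pm\mathbf e_l)/\sqrt2$, $j<l$. The matrices $\mathbf k_i\mathbf k_i^\top$ span the symmetric matrices and sum to $d\,\mathrm{Id}$. Write $\bar T=\sum_it_i\mathbf k_i\mathbf k_i^\top$, with $t_i$ linear in $\bar T$, and fix $C_3\ge1+\sup|t_i|$. Take a smooth $\zeta$ supported in $K$ and equal to one near $\supp F_0$. Put
$$
a_i:=h^\gamma\zeta\sqrt{2(C_3-t_i)},\qquad a_*:=dC_3h^{2\gamma}\zeta^2.
$$
For small $h$, we then have $a_*\mathrm{Id}-\frac12\sum_ia_i^2\mathbf k_i\mathbf k_i^\top=h^{2\gamma}\bar T$. With $\theta_i=\lambda\mathbf k_i\cdot x$, define
$$
f^h:=f_h\Big(1+a_*+\sum_ia_i\cos\theta_i\Big),\qquad
\tilde u:=u_h-\lambda^{-1}\sum_ia_i(\mathbf k_i\cdot E)\sin\theta_i.
$$
For $k\ge1$, $\nabla^ka_i=O(h^{\gamma-k\gamma})$, while $\nabla^kf_h$ and $\nabla^kE$ are $O(h^{\gamma-k})$. This gives the first line of \eqref{Eq:Approx}. Also $\tilde u-u_0=O(h^{1+\gamma})$.

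Write $\mathrm{Osc}(A)$ for a finite sum of terms $c\,e^{i\eta\cdot x}$, scalar or vector valued, with $|\eta|\simeq\lambda$, $c$ supported in $K$, and $\nabla^kc=O(Ah^{-k})$ for all $k\ge0$. Multiplying out, and using $\gamma>1/2$, gives
$$
f^h\nabla\tilde u=f_hE+h^{2\gamma}\bar Tf_0\nabla u_0
+\sum_if_ha_i\big(E-(\mathbf k_i\cdot E)\mathbf k_i\big)\cos\theta_i
+\mathrm{Osc}(h)+O(h^{1+\gamma}).
$$
The $i$th vector in the sum is orthogonal to $\mathbf k_i$, so its divergence is $\mathrm{Osc}(1)$. Hence
\begin{equation}\label{Eq:Residual}
\nabla\cdot(f^h\nabla\tilde u)-s
=\nabla\cdot\big[h^{2\gamma}(\bar T-T)f_0\nabla u_0+\mathrm{Osc}(h)+O(h^{1+\gamma-\kappa})\big]+\mathrm{Osc}(1)+O(h^2).
\end{equation}

\paragraph{Step III: duality.}
Let $v\in H^1_0$ solve $\nabla\cdot(f^h\nabla v)=\vartheta$, where $\|\vartheta\|_{L^2}=1$. Then $\langle\tilde u-G(f^h),\vartheta\rangle$ is the pairing of \eqref{Eq:Residual} with $v$, and $\|v\|_{H^1}\lesssim1$. By the first line of \eqref{Eq:Approx}, $f^h$ is bounded in $C^{\gamma'}$. Caccioppoli's inequality for $v(\cdot+y)-v$ therefore gives
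$$
\|\nabla v(\cdot+y)-\nabla v\|_{L^2(K)}\lesssim|y|^{\gamma'}\quad\text{for small }y.
$$
It follows that $v-v*\rho_h$ is $O(h^{1+\gamma'})$ in $L^2(K)$, and that its gradient is $O(h^{\gamma'})$. Oscillatory terms paired with $v*\rho_h$, or with its gradient, are smaller than any power of $h$, by repeated integration by parts and $\lambda h=h^{-\kappa}$. So both oscillatory terms in \eqref{Eq:Residual} contribute $O(h^{1+\gamma'})$.

In the term with $\bar T-T$, move the mollifier onto $f_0\nabla u_0\otimes\nabla v$, whose $L^2$-modulus of continuity is also $O(|y|^{\gamma'})$. The contribution is $O(h^{2\gamma+\gamma\gamma'})$. This is $O(h^{1+\gamma'})$, since $2\gamma-1\ge1-\gamma$. We have proved \eqref{Eq:Approx}.

\paragraph{Step IV: contraction.}
Take $h=N^{-1+2\kappa}$, so that $\lambda\le N^{1-\kappa}$. Put $F^h=\Phi^{-1}\circ f^h$ and $F_n=\chi\pr F^h$. For every $k\ge\alpha$, $\|F^h-\pr F^h\|_{H^\alpha}\lesssim N^{\alpha-k}\lambda^k$, so $\|F_n-F^h\|_\infty$ is smaller than any power of $1/N$. By \eqref{Eq:Forward}, \eqref{Eq:RKHS} and \eqref{Eq:Approx}, Lemma~\ref{Lem:Local} applies with $\rho_n=N^{\alpha-\gamma+6\kappa}$.

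Let $F$ satisfy the conclusions of that lemma and $\|F\|_\infty\le\log n$. Put $f_n=\Phi\circ F_n$, $u=G(f)$, $u_n=G(f_n)$ and $\eta=f/f_n-1$. Then $\eta$ has compact support, and
$$
\nabla\cdot(f\nabla(u-u_n))=-\nabla\cdot(\eta f_n\nabla u_n).
$$
Multiply by $\eta$ and integrate by parts, using $\nabla\cdot(f_n\nabla u_n)=s$. This gives
$$
\frac12\int s\eta^2=-\int(u-u_n)\,\nabla\cdot(f\nabla\eta).
$$
Interpolating between $L^2$ and $H^\alpha$, for $F'$ and for $F_n$, we get $\|F\|_{H^2}+\|F_n\|_{H^2}\lesssim(\log n)\rho_n^{2/\alpha}$. The chain rule and the inequality $\|\nabla F\|_{L^4}^2\lesssim\|F\|_\infty\|F\|_{H^2}$ then give $\|\nabla\cdot(f\nabla\eta)\|_{L^2}\lesssim(\log n)^4\rho_n^{2/\alpha}$. Since $\|u-u_n\|_{L^2}\lesssim\rho_n\epsilon_n$,
$$
\|f-f_n\|_{L^2}^2\lesssim(\log n)^4\rho_n^{1+2/\alpha}\epsilon_n
=(\log n)^4N^{1-(\gamma-6\kappa)/\gamma_*}.
$$
The remaining error $\|f_n-f_0\|_\infty=O(h^\gamma)$ is of smaller order. Taking $\kappa$ small completes the proof. \qed

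\end{document}
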